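\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\JTV}{J_{\mathrm{TV}}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Polylogarithmic Coresets for Gaussian-Kernel Density Clustering\\
via Predictive Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-based clustering turns uncertainty about a density into uncertainty about a partition. \citet{flores} proposed coresets for the law of this partition under a Dirichlet process predictive, and proved consistency under geometric conditions that force the law to collapse to a point. We show that the law can also be preserved when it does not collapse. We consider level-set partitions on a compact domain in $\RR^d$, with a Gaussian kernel and fixed bandwidth and dimension. Let $M$ be the smaller of the sample size and the predictive trajectory length, and let the data be i.i.d.\ from a distribution with a nonzero absolutely continuous part. We construct a weighted subset of $O\{(\log M/\log\log M)^d\}$ observations. With probability tending to one, it matches the full-data partition law, at every threshold and on every set of $R$ reference points, within $M^{-A}\log R$ in Wasserstein distance for the variation of information and within $RM^{-A}$ in total variation. The exponent $A$ may be any fixed number below $1/2$, and any fixed number if the distribution has bounded support. No condition is placed on the geometry of the level sets. Conversely, if the domain has interior, a coreset with small constant error at all thresholds and reference sets needs this order of points, and one with unit weights needs order $M$ points.
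\end{abstract}

\noindent\textbf{Keywords:}
Bayesian nonparametrics; coresets; density-based clustering; moment matching; partition laws; variation of information.

\section{Introduction}

A clustering is more useful when it comes with an account of how it could have differed. In density-based clustering, groups are the connected components of an upper level set of a density \citep{hartigan}, so any distribution over densities supplies such an account. Recent work obtains this distribution from a Bayesian density model \citep{buch} or from predictive resampling \citep{bariletto,liwade}. Every draw requires a new density and a new partition, which makes it attractive to replace the data by a small summary, or coreset.

Most coresets preserve a single function of the data, such as a log-likelihood \citep{huggins} or a kernel density estimate \citep{phillips,turner}. For Gaussian kernels, matching moments gives very accurate summaries of the latter \citep{ghosal}. In one dimension and for compactly supported mixing distributions, the optimal number of atoms at accuracy $\epsilon$ has order $\log(1/\epsilon)/\log\log(1/\epsilon)$ \citep{ma}. These results do not describe the fluctuations produced by resampling. Little bootstraps do address fluctuations, by rescaling a subsample to the mass of the full sample \citep{kleiner,barrientos}. Their guarantees concern centered, differentiable functionals, whereas a partition is a discontinuous function of the density.

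\citet{flores} proposed to preserve the law of the partition itself. In that construction, a P\'olya urn generates a trajectory, the trajectory is smoothed, and a level set partitions a reference set. The coreset is an affine image of a uniform subsample. The main result there (Theorem~3) fixes a threshold and a reference set and assumes persistent cores, separating valleys, and no reference point at the threshold. It shows, without a rate, that the partitions from the full data and from the subsample converge to the same deterministic partition, and that selecting an affine map preserves consistency. The two laws thus agree because neither retains any uncertainty. The contraction rates of \citet{bariletto} and the level-averaged convergence theorem of \citet{liwade} likewise compare a posterior with a population target. These results leave open whether a coreset can reproduce, for example, the probability that two barely separated clusters merge.

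We answer this question for Gaussian kernels with fixed bandwidth and dimension. Let $M$ be the smaller of the sample size and the trajectory length. If the sampling distribution is not singular, a weighted subset of order $(\log M/\log\log M)^d$ observations matches the partition law at all thresholds and on all reference sets at once, with probability tending to one. Up to a factor depending on the number of reference points, the error is $M^{-A}$ for any fixed $A<1/2$, and for any fixed $A$ if the support is bounded. On domains with interior, this size is optimal among coresets with such a uniform guarantee, while a transformed subsample with unit weights needs order $M$ points.

The proof combines a coupling with an anti-concentration bound, a strategy familiar from \citet{cck}. The coupling uses Lindeberg's replacement method together with a weak Cram\'er condition of the type studied by \citet{angst} and \citet{song}. Here that condition must hold in growing dimension, with a number of atoms proportional to the dimension. The anti-concentration bound applies to every monotone functional of the predictive density, and it takes the place of the geometric assumptions.

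Section~\ref{sec:method} describes the predictive partitions and the coreset. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Background and methodology}\label{sec:method}

\subsection{Nonparametric predictive construction}

We use the predictive scheme of \citet{flores}, extended to weighted data. Let $y_1,\dots,y_N\in\RR^d$ be the conditioning sample, with $\nu=\sum_i\delta_{y_i}$ and $P_N=\nu/N$. Fix $\alpha>0$. A parameter $\phi\sim\pi_\phi$ selects a base probability measure $F_\phi$ on $\RR^d$. The specification $(F_\phi,\pi_\phi)$ is arbitrary and may depend on the data. Given $\phi$, the urn with initial measure $\alpha F_\phi+\nu$ generates
\[
\widetilde Y_j\mid \widetilde Y_{1:j-1}\sim
\frac{\alpha F_\phi+\nu+\sum_{i<j}\delta_{\widetilde Y_i}}{\alpha+\nu(\RR^d)+j-1},
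\qquad j=1,\dots,L .
\]
The predictive density is $f(x)=L^{-1}\sum_jK_h(x-\widetilde Y_j)$, where $K_h$ is a kernel with bandwidth $h$. We allow $L=\infty$, in which case $f$ is the convolution of $K_h$ with a Dirichlet process draw \citep{blackwell}. We write
\[
M=\min(N,L).
\]
A weighted coreset is a nonnegative measure $\nu^\star$ with $n$ atoms. Its predictive density $f^\star$ is obtained by replacing $\nu$ with $\nu^\star$.

\subsection{Predictive partitions and reference-set comparison}

Let $\X\subset\RR^d$ be compact, and let $\|\cdot\|_\infty$ be the supremum norm on $C(\X)$. A reference set $\mathcal R\subset\X$ consists of $R\ge2$ points. For $g\in C(\X)$ and $\tau\in\RR$, the partition $S_\tau(g)$ groups reference points that lie in the same path component of $\{x\in\X:g(x)\ge\tau\}$. Points below the threshold are singletons.

Partitions are compared by the variation of information, $\VoI(s,s')=H(s\mid s')+H(s'\mid s)$, where $H$ is entropy under the uniform distribution on $\mathcal R$. This is a metric bounded by $\log R$ \citep{meila}. Conditionally on the data and the coreset, define
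\[
J_W(\tau,\mathcal R)=\inf\E\,\VoI\{S_\tau(f),S_\tau(f^\star)\},
\qquad
\JTV(\tau,\mathcal R)=\inf\Pr\{S_\tau(f)\ne S_\tau(f^\star)\},
\]
with infima over couplings. The first is the Wasserstein objective of \citet{flores}. The second is the total variation distance between the partition laws.

\subsection{Constructing the coreset}

The coreset has the same integrals as $\nu$ on a finite-dimensional function space $\F$. Fix constants $B\ge3$ and $0<\varepsilon\le1/20$, and put
\[
k=\left\lceil\frac{3B\log M}{\log\log M}\right\rceil,
\qquad q=\left\lceil\frac{B+2}{\varepsilon}\right\rceil .
\]
Features of degree $k$ suffice to approximate a Gaussian kernel. Matching products of up to $q$ features then matches the fluctuations as well as the mean. We use two versions of Algorithm~\ref{alg}.

The \emph{damped coreset} takes $n_0=0$ and
\[
\F=\operatorname{span}\{y^\gamma e^{-l|y|^2/(2h^2)}:\ |\gamma|\le qk,\ l=0,\dots,q\},
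\]
where $\gamma$ is a multi-index. The \emph{anchored coreset} takes $\F$ to be the polynomials of degree at most $qk$, and $n_0=C_0\binom{k+d}{d}$ for a constant integer $C_0$. Its $n_0$ random anchors keep the coreset's predictive law from concentrating near a lattice, which moment matching alone does not rule out.

\begin{algorithm}[ht]
\caption{Moment-matching coreset for partitions}\label{alg}
\begin{algorithmic}[1]
\Require Data $y_{1:N}$; space $\F$; number of anchors $n_0$.
\Ensure Weighted subset $\nu^\star$.
\State If $n_0=0$, set $\nu'=\nu$ and $\nu''=0$, and go to step 4.
\State Sample anchors $z_1,\dots,z_{n_0}$ from the data uniformly without replacement. For an orthonormal basis $(e_l)$ of the image of $\F$ in $L^2(P_N)$, set $\Pi(y,z)=\sum_le_l(y)e_l(z)$ and $\Gamma=\max_i\Pi(y_i,y_i)$.
\State Set $\nu'=\sum_i\{1-(\Gamma n_0)^{-1}\sum_j\Pi(y_i,z_j)\}\delta_{y_i}$ and $\nu''=N(\Gamma n_0)^{-1}\sum_j\delta_{z_j}$.
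\State Reduce $\nu'$ to a nonnegative measure on at most $\dim\F$ of its atoms, keeping its integrals on $\F$.
\State \Return $\nu^\star=\nu'+\nu''$.
\end{algorithmic}
\end{algorithm}

The weights in step 3 are nonnegative because $|\Pi|\le\Gamma$ on the data. Also, $\sum_i\Pi(y_i,z_j)p(y_i)=Np(z_j)$ for $p\in\F$. Step 4 is Carath\'eodory's reduction, which repeatedly removes one atom using a linear dependence among $\dim\F+1$ of them. Both versions therefore satisfy
\begin{equation}\label{eq:match}
\int p\dd\nu^\star=\int p\dd\nu\quad(p\in\F),
\qquad
n\le\dim\F+n_0\le C\Big(\frac{\log M}{\log\log M}\Big)^d .
\end{equation}
In particular, $\nu^\star$ has total mass $N$. The construction uses $N(\log M)^{O(d)}$ arithmetic operations, and it does not involve the threshold, the reference set, or the base measure.

\section{Theoretical analysis}\label{sec:theory}

We first couple the two predictive densities, then show that small changes of the density rarely change the partition. These two steps give the main theorem, which is followed by its converse. Limits are taken as $M\to\infty$, with no other relation between $N$ and $L$. The phrase \emph{with probability tending to one} refers to the data and the anchors. Inside the statements, $\Pr$ and $\E$ refer to the predictive draws. Each result names the conditions it uses.

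\medskip
\noindent\textbf{(A1) Fixed resolution.}
The kernel $K_h$ is the $\mathcal N_d(0,h^2I_d)$ density. The dimension $d$, the constants $h,\alpha>0$, and the compact set $\X$ are fixed.

\noindent\textbf{(A2) Nonsingular sampling.}
The observations are i.i.d.\ from a fixed distribution $P_0$ whose absolutely continuous part is nonzero.

\noindent\textbf{(A3) Bounded support.}
The support of $P_0$ is bounded.

\subsection{Coupling of predictive densities}

The natural scale of the fluctuations of $f$ is $M^{-1/2}$. The coreset follows them to a much finer precision.

\begin{proposition}[Coupling]\label{prop:coupling}
Assume (A1). In each of the following cases, for every specification $(F_\phi,\pi_\phi)$ there is a coupling with $\Pr(\|f-f^\star\|_\infty>\delta)\le M^{-B}$.
\begin{enumerate}
\item[(a)] For the damped coreset, with $\delta=M^{-1+4\varepsilon}$. This holds for every data set, once $M$ exceeds a constant that does not depend on the data.
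\item[(b)] For the anchored coreset with $C_0$ sufficiently large, with $\delta=M^{2-B}$. This holds under (A2)--(A3), with probability tending to one.
\end{enumerate}
\end{proposition}

Part (b) reaches any polynomial precision, even though for finite $L$ each observation can only be drawn an integer number of times.

\subsection{Stability of predictive partitions}

Call $\chi:C(\X)\to[0,1]$ \emph{monotone} if it is universally measurable and $\chi(g)\le\chi(g')$ whenever $g\le g'$. Raising the density coarsens the partition, so two examples are
\[
\chi_1(g)=1-\frac{H\{S_\tau(g)\}}{\log R},
\qquad
\chi_2(g)=\frac{R-|S_\tau(g)|}{R-1},
\]
where $|s|$ is the number of blocks of $s$. They are universally measurable because the existence of a connecting path is an analytic condition on $g$. The next lemma expresses the usual interleaving of cluster trees \citep{eldridge} in terms of these functionals.

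\begin{lemma}[Monotone envelopes]\label{lem:envelope}
If $\|g-g'\|_\infty\le\delta$, then
\begin{align*}
\VoI\{S_\tau(g),S_\tau(g')\}&\le\{\chi_1(g+\delta)-\chi_1(g-\delta)\}\log R,\\
\mathbf 1\{S_\tau(g)\ne S_\tau(g')\}&\le\{\chi_2(g+\delta)-\chi_2(g-\delta)\}(R-1).
\end{align*}
\end{lemma}

The lemma clarifies the role of the geometric conditions in \citet{flores}. Let $g_0=K_h*P_0$. For a fixed reference set, the nondecreasing function $\tau\mapsto|S_\tau(g_0)|$ has at most $R-1$ jumps. At any other threshold, $S_\tau$ is constant near $g_0$. Uniform convergence of the predictive densities to $g_0$ then makes both partition laws collapse, whatever the kernel and the geometry. The difficulty lies at thresholds near the jumps, and with reference sets that grow. The following bound handles both.

\begin{proposition}[Anti-concentration]\label{prop:anti}
Under (A1)--(A2), with probability tending to one,
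\[
\E\chi(f+\delta)-\E\chi(f-\delta)\le M^{1/2+5\varepsilon}\,\delta
\]
for all monotone $\chi$, all $\delta\ge M^{2-B}$, and all specifications $(F_\phi,\pi_\phi)$.
\end{proposition}

Thus the level at which two clusters merge is unlikely to fall in a given very short interval. No assumption is made about the critical points of $g_0$.

\subsection{Matching the partition law}

\begin{theorem}[Predictive partition matching without geometric conditions]\label{thm:main}
Assume (A1) and fix $A>0$. In each case below, the constants in the construction can be chosen so that the coreset has at most $C(\log M/\log\log M)^d$ atoms, with $C$ independent of $N$ and $L$. The bounds hold simultaneously for all $R\ge2$, all reference sets $\mathcal R\subset\X$ of size $R$, and all specifications $(F_\phi,\pi_\phi)$.
\begin{enumerate}
\item[(a)] Under (A2)--(A3), with probability tending to one, the anchored coreset satisfies
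\begin{equation}\label{eq:main}
\sup_\tau J_W(\tau,\mathcal R)\le M^{-A}\log R,
\qquad
\sup_\tau \JTV(\tau,\mathcal R)\le RM^{-A}.
\end{equation}
\item[(b)] Under (A2), if $A<1/2$, the damped coreset satisfies \eqref{eq:main} with probability tending to one.
\item[(c)] If $A<1$, then for all large $M$ and every data set, the damped coreset satisfies
\[
\int_{\RR}J_W(\tau,\mathcal R)\dd\tau\le M^{-A}\log R .
\]
\end{enumerate}
\end{theorem}

In (a) and (b), the threshold may be a critical value of $g_0$, reference points may lie on the level set, and both may depend on the data. In (a), a suitable $A$ makes the total variation distance vanish for reference sets of any given polynomial size in $M$. The coreset then reproduces the probability of every event concerning the partition.

The same proof applies when path components are replaced by the components of a fixed graph on points of $\X$, restricted to the vertices with density at least $\tau$. This includes the radius graphs on fixed vertex sets used by \citet{bariletto}.

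\subsection{Necessary size and mass}

A \emph{reduced urn} is an urn of length $L$ with initial measure $\alpha F'+\nu^\star$. Here $F'$ is any random probability measure, and $\nu^\star$ is any nonnegative measure with total mass $m$ and with $n$ atoms, located anywhere in $\RR^d$. Both may depend on the data.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume (A1)--(A2) and that $\X$ has nonempty interior. There are $c>0$ and deterministic reference sets $\mathcal R_M$ such that, with probability tending to one, the following holds. Suppose a reduced urn satisfies either
\begin{enumerate}
\item[(i)] for some $R\ge2$, $J_W(\tau,\mathcal R)\le c\log R$ for all $\tau$ and all $\mathcal R$ of size $R$; or
\item[(ii)] $\JTV(\tau,\mathcal R_M)\le c$ for all $\tau$.
\end{enumerate}
Then
\[
m\ge cM\qquad\text{and}\qquad n\ge c\Big(\frac{\log M}{\log\log M}\Big)^d .
\]
\end{theorem}

The size in Theorem~\ref{thm:main}(a)--(b) is therefore optimal up to a constant, even among coresets with synthetic atoms. For bounded support, small constant accuracy and any polynomial accuracy require the same order of points.

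Applying a map $T$ to the trajectory of a subsample $y^\star_{1:n}$ gives the reduced urn with $\nu^\star=\sum_i\delta_{T(y_i^\star)}$ and $F'$ the image of $F_\phi$. Since $m=n$, such a coreset needs order $M$ points to satisfy (i) or (ii), however $T$ is chosen. This covers the affine construction of \citet{flores}, and (ii) allows $T$ to be fitted to the reference set.

\section{Discussion}\label{sec:discussion}

Preserving a predictive partition law places two separate demands on a coreset. Its total mass determines how much the predictive density fluctuates, and must be at least of order $M$. Its support need only reproduce a polylogarithmic number of moments. Unit weights tie the two together, which accounts for the gap between Theorem~\ref{thm:main} and transformed subsampling.

Our setting is narrower than that of the consistency theorem of \citet{flores} in two respects: the kernel is Gaussian, and the bounds that are uniform in the threshold need (A2). As in that theorem, the bandwidth is fixed. We do not cover graphs built on the trajectory itself or thresholds calibrated on each trajectory. The lower bounds concern coresets that serve all thresholds, and a coreset tuned to a single threshold could be smaller. The constants are large and grow quickly with $d$, so the results identify the order of the optimal size and do not prescribe settings for small samples. We do not know whether the restriction $A<1/2$ is needed for unbounded support.

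\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and kernel expansions}

We rescale space so that $h=1$ and write $K=K_1$. This multiplies densities by a constant, which the slack in our exponents absorbs. The function $K$ is bounded by one and $1$-Lipschitz. Constants $c,C>0$ may change between occurrences and never depend on $N$, $L$, the data, or $\phi$. We take $M$ large throughout, and write $|E|$ for the Lebesgue measure of a set $E$.

Put $D=\binom{k+d}{d}-1=O(\log^dM)$. Since $\log k!\sim3B\log M$, for every fixed $b>0$ we have
\begin{equation}\label{eq:k}
e^{O(k)}=M^{o(1)},\qquad b^{k+1}/\sqrt{(k+1)!}\le M^{-B}.
\end{equation}
The letter $Z$ denotes an independent standard normal vector of dimension $D$ or $D+1$. It satisfies $\Pr(|Z|>M^\varepsilon)\le M^{-B-1}$.

\paragraph{Damped features.}
Let $\Psi_\gamma(y)=e^{-|y|^2/2}y^\gamma/\sqrt{\gamma!}$ and $\Psi=(\Psi_\gamma)_{|\gamma|\le k}$. The standard expansion of $e^{x\cdot y}$ gives $K(x-y)=K(0)\sum_\gamma\Psi_\gamma(x)\Psi_\gamma(y)$ and $\sum_\gamma\Psi_\gamma^2=1$. Moreover, $\sum_{|\gamma|>k}\Psi_\gamma(x)^2$ is a Poisson tail, at most $|x|^{2k+2}/(k+1)!$. By Cauchy--Schwarz and \eqref{eq:k},
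\begin{equation}\label{eq:damped}
|\Psi|\le1,\qquad |K(x-y)-K(0)\Psi(x)\cdot\Psi(y)|\le M^{-B}
\quad(x\in\X,\ y\in\RR^d).
\end{equation}

\paragraph{Polynomial features.}
Under (A2), there is a bounded Borel set $E$ with $|E|>0$ such that the restriction of $P_0$ to $E$ has a density between two positive constants. Fix a cube $Q=[-b,b]^d\supset E$ with $b\ge1$. Under (A3), let $Q$ also contain the support of $P_0$. Define
\[
\Phi(y)=(y^\gamma)_{1\le|\gamma|\le k}\in\RR^D,
\qquad \Lambda=\sup_Q|\Phi|,\qquad\text{so that } 1\le\Lambda=M^{o(1)}.
\]
Let $a(x)\in\RR^D$ have entries $(-1)^{|\gamma|}\partial^\gamma K(x)/\gamma!=K(x)\mathrm{He}_\gamma(x)/\gamma!$, where $\mathrm{He}_\gamma$ are the Hermite polynomials. The $l$th absolute moment of a standard normal variable is at most $\sqrt{l!}$. Fourier inversion therefore gives $|\partial^\gamma K|\le\sqrt{\gamma!}$, and $|\partial_u^lK|\le\sqrt{l!}$ for unit vectors $u$. By Taylor's theorem and \eqref{eq:k},
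\begin{equation}\label{eq:taylor}
|a(x)|\le e^{d/2},\qquad |K(x-y)-K(x)-a(x)\cdot\Phi(y)|\le M^{-B}
\quad(x\in\X,\ y\in Q).
\end{equation}

\paragraph{A positive direction.}
There is $u_0\in\RR^D$, with norm independent of $M$, such that
\begin{equation}\label{eq:positive}
a(x)\cdot u_0\ge1\qquad(x\in\X).
\end{equation}
To see this, fix $l\ge1$ so large that $x_1^{2l}\le(2l-1)!!/2$ on $\X$. The polynomial $1-x_1^{2l}/(2l-1)!!$ is then at least $1/2$ on $\X$. It has Gaussian mean zero, so it is a combination of $\mathrm{He}_1(x_1),\dots,\mathrm{He}_{2l}(x_1)$. Multiplying by $2K(x)/\min_\X K$ gives \eqref{eq:positive} once $k\ge2l$.

\section{Block weights of the urn}

We use the Chinese restaurant representation \citep{blackwell,pitman}. The empirical measure of an urn with initial measure $\theta\bar F$, where $\bar F$ is a probability measure, has the law of $\sum_jV_j\delta_{\xi_j}$. The $V_j$ are the block frequencies, in order of appearance, of a Chinese restaurant partition of $L$ indices with parameter $\theta$. The labels $\xi_j$ are i.i.d.\ from $\bar F$ and independent of $V$. For $L=\infty$, the $V_j$ are stick-breaking weights. Put
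\[
\zeta=\E\sum_jV_j^2=\frac1L+\frac{1-1/L}{\theta+1}\ \ge\ \max\Big(\frac1L,\frac1{\theta+1}\Big).
\]
For bounded $g$, the variable $\sum_jV_jg(\xi_j)$ has mean $\int g\dd\bar F$ and variance $\zeta\operatorname{Var}_{\bar F}(g)$.

Pick trajectory indices independently and uniformly; for $L=\infty$, use distinct indices. Given the block pattern of the first $i$ picks, the next joins the block of a specified earlier pick with probability at most $i/L+i/(\theta+1)\le2i\zeta$. Hence
\begin{equation}\label{eq:Vmom}
\E\sum_jV_j^r\le(r-1)!\,(2\zeta)^{r-1}\quad(r=2,3,\dots),
\qquad
\E\Big(\sum_jV_j^2\Big)^2\le6\zeta^2 .
\end{equation}

\begin{lemma}\label{lem:weights}
Let $\theta=\alpha+N$. Mark the blocks independently of each other and of $V$, with a common probability at least a constant $\pi_0>0$. With probability at least $1-M^{-B-1}$,
\begin{equation}\label{eq:good}
\max_jV_j\le M^{-1+\varepsilon},
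\qquad
\sum_{j\ \mathrm{marked}}V_j^2\ge M^{-1-2\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Here $\zeta\le2/M$. By \eqref{eq:Vmom}, the first inequality fails with probability at most $C_rM^{1-r\varepsilon}$, for any fixed $r$.

Let $j_0=\lceil M^{1+\varepsilon}\rceil$. If $M=L$, there are at most $j_0$ blocks. If $M=N$, then given the earlier blocks, each block takes an expected fraction at least $1/(\theta+1)\ge1/(2M)$ of the remaining mass. In both cases the first $j_0$ blocks carry mass at least $1/2$, except with probability at most $2\exp(-M^\varepsilon/2)$.

On these two events, $\sum_jV_j^2\le M^{-1+\varepsilon}$. By Hoeffding's inequality, the marked blocks among the first $j_0$ carry mass at least $\pi_0/4$, except with probability $\exp(-cM^{1-\varepsilon})$. By Cauchy--Schwarz, their squared weights then sum to at least $\pi_0^2/(16j_0)\ge M^{-1-2\varepsilon}$.
\end{proof}

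\section{A weak Cram\'er condition}

Let $|p|_{\mathrm c}$ be the Euclidean norm of the coefficients of a polynomial $p$ of degree at most $l$, where $l\ge1$. The inequality of \citet{brudnyi} states that $\sup_{Q'}|p|\le(4d|Q'|/|E'|)^l\sup_{E'}|p|$ for a convex body $Q'$ and a subset $E'$ of positive measure. Bernstein's ellipse bound in each variable, followed by Parseval's identity on the unit torus, gives $|p|_{\mathrm c}\le3^{dl}\sup_{[-1,1]^d}|p|$. Thus, for every fixed cube $Q'\supset[-1,1]^d$,
\begin{equation}\label{eq:remez}
\sup_{E'}|p|\ge(c|E'|)^l\,|p|_{\mathrm c}\qquad(E'\subset Q').
\end{equation}
It follows that there are constants $c_0,\pi_1\in(0,1)$, independent of $l$, such that
\[
G_{p,l}=\{y\in E:\ |p(y)|\ge c_0^l\,|p|_{\mathrm c}\}
\]
occupies at least half of $E$ and has $P_0(G_{p,l})\ge2\pi_1$.

For a given $l$, these sets form a class of VC dimension $v\le C\binom{l+d}{d}$. Indeed, each is the part of $E$ in the union of two polynomial nonnegativity sets. For $n'$ i.i.d.\ points, the expected uniform deviation of frequencies over the class is at most $C\sqrt{v/n'}$ \citep[Theorem~8.3.23]{vershynin}. The bounded differences inequality then shows that, if $n'\ge C\binom{l+d}{d}$, with probability at least $1-e^{-cn'}$,
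\begin{equation}\label{eq:vc}
\text{every $G_{p,l}$ contains at least $\pi_1n'$ of the points.}
\end{equation}

\begin{lemma}\label{lem:cramer}
Under (A1)--(A2), with probability tending to one, $P=P_N(\cdot\mid Q)$ satisfies
\begin{equation}\label{eq:cramer}
\Big|\int e^{\mathrm it\cdot\Phi}\dd P\Big|\le\exp\{-M^{-3\varepsilon}\min(|t|,1)^2\}
\qquad\text{for all }|t|\le M^B.
\end{equation}
If (A3) also holds and $C_0$ is large enough, the same is true of $P=\nu^\star/N$ for the anchored coreset.
\end{lemma}

\begin{proof}
Let $\eta=M^{-\varepsilon}$, and let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. Call a sample \emph{spread} if, for every $|t|\le M^B$, it contains $y,y'\in E$ with
\begin{equation}\label{eq:spread}
\langle t\cdot\Phi(y)-t\cdot\Phi(y')\rangle\ge\eta\min(|t|,1).
\end{equation}
In Steps 1 and 2 we show that, for large $C_0$, an i.i.d.\ sample of size $n_0=C_0(D+1)$ is spread with probability tending to one.

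\emph{Step 1: one frequency.}
Fix $\vartheta\in[0,2\pi]$ and $t$ with $|t|\ge1/\Lambda$, and put $p=\vartheta+t\cdot\Phi$. Since $\sum_i|\partial_ip|_{\mathrm c}^2\ge|t|^2$, some coordinate $i$ has $|\partial_ip|_{\mathrm c}\ge|t|/\sqrt d$. Write $G(t)=G_{\partial_ip,k}$. On this set, $|\partial_ip|\ge c_0^k|t|/\sqrt d$.

A segment of $Q$ parallel to axis $i$ splits into at most $k$ intervals on which $p$ is monotone. The range of $p$ on $Q$ has length at most $2\Lambda|t|$. Its intersection with $\{\langle\cdot\rangle\le2\eta\}$ therefore has length at most $4\eta(\Lambda|t|/\pi+2)\le12\eta\Lambda|t|$. A change of variables on each interval and Fubini's theorem give
\[
P_0\{y\in G(t):\langle p(y)\rangle\le2\eta\}\le Ck\eta\Lambda c_0^{-k}\le M^{-\varepsilon/2}.
\]
The probability that at least $\pi_1n_0$ sample points fall in this set is thus at most $2^{n_0}M^{-\varepsilon\pi_1n_0/2}$.

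\emph{Step 2: all frequencies.}
Take an $\eta/2$-net of $[0,2\pi]$ and an $\eta/(2\Lambda)$-net of the annulus $\{1/\Lambda\le|t|\le M^B\}$, with points inside these sets. Their product can be chosen to have at most $M^{(B+1)(D+1)}$ elements. Choose $C_0\ge4(B+1)/(\varepsilon\pi_1)$, and large enough for \eqref{eq:vc}.

A union bound in Step 1, combined with \eqref{eq:vc}, shows that with probability tending to one each net element has a sample point $y\in G(t)$ with $\langle p(y)\rangle>2\eta$. Passing to a nearest net element changes $p$ by at most $\eta$ on $Q$. So for every $\vartheta$ and every $t$ in the annulus, some sample point $y\in E$ has $\langle\vartheta+t\cdot\Phi(y)\rangle\ge\eta$. Take any sample point $y'\in E$ and $\vartheta\equiv-t\cdot\Phi(y')$ modulo $2\pi$. The left side of \eqref{eq:spread} is then at least $\eta$.

When $|t|=1/\Lambda$, the difference in \eqref{eq:spread} has absolute value at most $2<\pi$, so that value lies in $[\eta,2]$. Scaling $t$ down proves \eqref{eq:spread} for $|t|<1/\Lambda$.

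\emph{Step 3: characteristic functions.}
We have $|e^{\mathrm ix}+e^{\mathrm ix'}|\le2-\langle x-x'\rangle^2/\pi^2$. Suppose that $P\ge w\sum_{i=1}^I(\delta_{y_i}+\delta_{y_i'})$ for pairs satisfying \eqref{eq:spread} at $t$. The left side of \eqref{eq:cramer} is then at most $1-Iw\eta^2\min(|t|,1)^2/\pi^2$. It therefore suffices to have $Iw\ge\pi^2M^{-\varepsilon}$.

For the full data, form $\lfloor N/n_0\rfloor$ disjoint groups of size $n_0$. By Markov's inequality, at least half are spread with probability tending to one. We may then take $w=1/N$ and $I\ge N/(4n_0)$, and $n_0=M^{o(1)}$.

For the anchored coreset, the anchors are unconditionally an i.i.d.\ sample, so we may take $I=1$ and $w=1/(\Gamma n_0)$. It remains to bound $\Gamma$. Apply \eqref{eq:vc} to all $N$ observations with $l=qk$. This gives $\int p^2\dd P_N\ge\pi_1c_0^{2qk}|p|_{\mathrm c}^2$ for all $p\in\F$, whereas $\sup_Qp^2\le e^{O(k)}|p|_{\mathrm c}^2$. By (A3), every $y_i$ lies in $Q$. Since $\Pi(y_i,y_i)=\sup\{p(y_i)^2:p\in\F,\ \int p^2\dd P_N=1\}$, we obtain $\Gamma\le e^{O(k)}=M^{o(1)}$.
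\end{proof}

\section{Smoothness of weighted sums}

Put
\[
\sigma=M^{1-B},\qquad t_0=M^{1/2+4\varepsilon}.
\]
The next lemma shows that noise of the very small size $\sigma$ makes a weighted sum smooth at the much larger scale $1/t_0$. Its proof adapts Bernstein's inequality for band-limited functions, which avoids a factor exponential in $D$.

\begin{lemma}\label{lem:smooth}
Let $\xi_j$ be independent points of $Q$ whose laws satisfy \eqref{eq:cramer}. Let $v_j\ge0$ satisfy $\sum_jv_j\le1$, $\max_jv_j\le M^{-1+\varepsilon}$, and $\sum_jv_j^2\ge M^{-1-3\varepsilon}$. Then the density $\rho$ of $\sum_jv_j\Phi(\xi_j)+\sigma Z$ satisfies
\[
\|\partial_u\rho\|_{L^1}\le Ct_0|u|\qquad(u\in\RR^D).
\]
\end{lemma}

\begin{proof}
Let $U=\sum_jv_j\Phi(\xi_j)$. If $t_0\le|t|\le M^B$, then $\min(v_j|t|,1)\ge v_jt_0$. By \eqref{eq:cramer},
\[
|\E e^{\mathrm it\cdot U}|\le\exp\Big(-M^{-3\varepsilon}t_0^2\sum_jv_j^2\Big)\le\exp(-M^{2\varepsilon}).
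\]
If $|t|>M^B$, then $\sigma^2|t|^2/4\ge M^2/4$. Together these give
\begin{equation}\label{eq:band}
|\widehat\rho(t)|\le\exp(-M^{2\varepsilon}-\sigma^2|t|^2/4)\qquad(|t|\ge t_0).
\end{equation}

Let $|u|=1$. Fix a Schwartz function $\kappa$ on $\RR$ with $\widehat\kappa=1$ on $[-1,1]$, and set $\bar\rho(x)=\int\kappa(s)\rho(x-su/t_0)\dd s$. Integration by parts gives $\|\partial_u\bar\rho\|_{L^1}\le t_0\|\kappa'\|_{L^1}$. It remains to show that $g=\partial_u(\rho-\bar\rho)$ has $L^1$ norm $o(1)$.

The Fourier transform of $g$ vanishes for $|t|\le t_0$ and is at most $C|t||\widehat\rho(t)|$ elsewhere. By \eqref{eq:band} and Fourier inversion, $\sup|g|\le\exp\{-M^{2\varepsilon}+O(D\log M)\}$. The ball $\{|x|\le M^B\}$ has volume at most $(2M^B)^D$, so it contributes $o(1)$. Outside the ball, differentiating the Gaussian factor gives
\[
\int_{|x|>M^B}|g|
\le CM^{-B}\int(1+|x|)|\partial_u\rho|
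\le\frac{C}{\sigma M^{B}}\,\E\{(1+|U|+\sigma|Z|)\,|u\cdot Z|\}
\le\frac{C(\Lambda+\sqrt D)}{M},
\]
which is also $o(1)$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Both urns have total mass $\alpha+N$, so they can share $\phi$ and the weights $V$. Mark each block with probability $N/(\alpha+N)$. An unmarked block receives the same label from $F_\phi$ in both urns. A marked block receives a label $\xi_j\sim P_N$ in one urn and $\xi_j^\star\sim\nu^\star/N$ in the other.

Condition on everything except the marked labels, assume \eqref{eq:good}, and list the marked weights as $v_1,v_2,\dots$. Define features $\Theta$ and Gaussian noise $W$ by
\[
(\Theta,W)=(\Psi,\ M^{-1+2\varepsilon}Z)\ \text{ in case (a)},
\qquad
(\Theta,W)=(\Phi,\ \sigma\sqrt q\,Z)\ \text{ in case (b)}.
\]
In case (b), work on the event of Lemma~\ref{lem:cramer}. Let $X=\sum_jv_j\Theta(\xi_j)$ and $X^\star=\sum_jv_j\Theta(\xi_j^\star)$. We compare the laws of $X+W$ and $X^\star+W$ by replacing one summand at a time. Let $\rho_j$ be the density of the sum of independent terms
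\[
\sum_{i<j}v_i\Theta(\xi_i^\star)+\sum_{i>j}v_i\Theta(\xi_i)+W .
\]
We claim that, for every possible value $w=v_j\Theta(y)$ of the $j$th summand,
\begin{equation}\label{eq:deriv}
\|\partial_w^q\rho_j\|_{L^1}\le C\,(v_jM^{1-2\varepsilon})^q .
\end{equation}
In case (a), differentiate the Gaussian density and use $|\Psi|\le1$.

In case (b), split the indices $i\ne j$ into $q$ groups, each with $\sum v_i^2\ge M^{-1-3\varepsilon}$. A greedy split achieves this, because each $v_i^2$ is at most $M^{-1-3\varepsilon}$ and their total is at least $M^{-1-2\varepsilon}$. Give each group an independent copy of $\sigma Z$. Then $\rho_j$ is a convolution of $q$ densities to which Lemma~\ref{lem:smooth} applies. Placing one derivative on each factor gives the bound $(Ct_0\Lambda v_j)^q$. Since $t_0\Lambda\le M^{1-2\varepsilon}$, this proves \eqref{eq:deriv}.

Expand $\rho_j(\cdot-w)$ in $w$ to order $q-1$. The remainder has $L^1$ norm at most $\|\partial_w^q\rho_j\|_{L^1}/q!$. Products of fewer than $q$ coordinates of $\Theta$ belong to $\F$. By \eqref{eq:match}, the Taylor polynomial therefore has the same expectation under $w=v_j\Theta(\xi_j)$ and $w=v_j\Theta(\xi_j^\star)$. Summing over $j$, the total variation distance between the laws of $X+W$ and $X^\star+W$ is at most
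\[
CM^{(1-2\varepsilon)q}\sum_jv_j^q
\le CM^{(1-2\varepsilon)q}M^{(-1+\varepsilon)(q-1)}
\le CM^{1-\varepsilon q}\le CM^{-B-1}.
\]
This remains valid with infinitely many blocks, because the tails of the sums tend to zero uniformly and translation is continuous in $L^1$.

Couple the two noisy sums maximally, then draw the labels and the noises $W,W^\star$ from their conditional laws. Except with probability $CM^{-B-1}$, which includes the failure of \eqref{eq:good}, we have $X+W=X^\star+W^\star$ and both underlying standard normal vectors have norm at most $M^\varepsilon$. Then $|X-X^\star|\le2M^{-1+3\varepsilon}$ in case (a), and $|X-X^\star|\le CM^{1-B+\varepsilon}$ in case (b). Finally, \eqref{eq:damped} and \eqref{eq:taylor} give $\|f-f^\star\|_\infty\le C|X-X^\star|+2M^{-B}\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
Work on the event that $P_N(Q)\ge P_0(Q)/2$ and that $P_N(\cdot\mid Q)$ satisfies \eqref{eq:cramer}. Mark a block when its label is drawn from the observations in $Q$. This has probability at least $P_0(Q)/4$, and marked labels are i.i.d.\ from $P_N(\cdot\mid Q)$.

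Condition on everything except these labels, and assume \eqref{eq:good}. Let $U=\sum_{j\ \mathrm{marked}}V_j\Phi(\xi_j)$. By \eqref{eq:taylor}, there is $f_0\in C(\X)$, fixed by the conditioning, with $\|f-f_0-a\cdot U\|_\infty\le M^{-B}$. Define $\bar\chi(z)=\chi(f_0+a\cdot z)$ for $z\in\RR^D$.

When $|Z|\le M^\varepsilon$, we have $\|f-f_0-a\cdot(U+\sigma Z)\|_\infty\le\delta$. Monotonicity and \eqref{eq:positive} then give
\[
\chi(f+\delta)\le\bar\chi(U+\sigma Z+2\delta u_0),
\qquad
\chi(f-\delta)\ge\bar\chi(U+\sigma Z-2\delta u_0).
\]
Let $\rho$ be the density of $U+\sigma Z$. By Lemma~\ref{lem:smooth}, the expectations of the two right sides differ by at most $4\delta\|\partial_{u_0}\rho\|_{L^1}\le Ct_0\delta$. Including the exceptional events,
\[
\E\chi(f+\delta)-\E\chi(f-\delta)\le Ct_0\delta+CM^{-B-1}\le M^{1/2+5\varepsilon}\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
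Let $s_\pm=S_\tau(g\pm\delta)$. Both $s=S_\tau(g)$ and $s'=S_\tau(g')$ are coarser than $s_-$ and finer than $s_+$. For nested partitions, VoI is the difference of the entropies. Averaging the triangle inequalities through $s_-$ and through $s_+$ gives $\VoI(s,s')\le H(s_-)-H(s_+)$. If $s\ne s'$, then $s_-\ne s_+$, and so $|s_-|-|s_+|\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The size bound is \eqref{eq:match}. Use the coupling of Proposition~\ref{prop:coupling}, whose $\delta$ is at least $M^{2-B}$ in both cases. Under (A2), Lemma~\ref{lem:envelope} and Proposition~\ref{prop:anti} give
\[
\max\Big\{\frac{J_W(\tau,\mathcal R)}{\log R},\ \frac{\JTV(\tau,\mathcal R)}{R-1}\Big\}
\le M^{1/2+5\varepsilon}\delta+M^{-B}.
\]
This holds on an event of probability tending to one that does not depend on $\tau$, $\mathcal R$, or $(F_\phi,\pi_\phi)$.

For (a), take $B=A+3$ and $\varepsilon=1/20$. The right side is then $M^{-A-1/4}+M^{-B}\le M^{-A}$. For (b), take $B=3$ and $\varepsilon$ with $9\varepsilon<1/2-A$. The right side is then $M^{-1/2+9\varepsilon}+M^{-3}\le M^{-A}$.

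For (c), the function $\tau\mapsto H\{S_\tau(f)\}$ is nondecreasing with values in $[0,\log R]$. Hence
\[
\int_\RR\big[H\{S_{\tau+\delta}(f)\}-H\{S_{\tau-\delta}(f)\}\big]\dd\tau\le2\delta\log R .
\]
Also, $S_\tau(f)=S_\tau(f^\star)$ whenever $\tau\notin[0,1]$. Lemma~\ref{lem:envelope} and Proposition~\ref{prop:coupling}(a) therefore bound the integral of $J_W$ by $(2M^{-1+4\varepsilon}+M^{-B})\log R$. Take $B=3$ and $\varepsilon$ with $4\varepsilon<1-A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $g_N=K*P_N$. Choose $x_0$ and $\ell>0$ with $x_0+[-3\ell,3\ell]^d\subset\X$, and put $x_\pm=x_0\pm\ell e_1$, where $e_1$ is the first coordinate vector. Let $r=\lfloor c_3\log M/\log\log M\rfloor$, with $c_3$ chosen in Step 3. Define
\[
\mathcal G=\{x_-,x_+\}\cup\big(x_0+(\ell/r)\{0,\dots,2r-2\}^d\big),
\qquad
\mathcal R_M=\mathcal G\cup(\mathcal G+e_1/M).
\]
We work on the event that $|g_N-g_0|\le M^{-1/4}$ on $\mathcal G$. By Chebyshev's inequality and a union bound, its probability tends to one. Let $f^\star$ be the predictive density of a reduced urn that satisfies (i) or (ii) with a constant $\Delta$ in place of $c$.

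\paragraph{Step 1: partitions reveal density values.}
Fix $x\in\mathcal G$ and $\tau$. Under (i), place $R$ reference points within distance $1/M$ of $x$, and let $\chi=\chi_1$. Under (ii), let $\chi$ indicate that $x$ and $x+e_1/M$ share a block. In both cases $|\E\chi(f)-\E\chi(f^\star)|\le\Delta$; under (i) this uses $|H(s)-H(s')|\le\VoI(s,s')$. For every $1$-Lipschitz $g$,
\[
\mathbf 1\{g(x)\ge\tau+1/M\}\le\chi(g)\le\mathbf 1\{g(x)\ge\tau-1/M\}.
\]
The full-data urn satisfies $\E\{f(x)-g_N(x)\}^2\le2/M+(\alpha/N)^2\le C/M$. Take $\tau=g_N(x)\pm2\lambda/\sqrt M$ with $\lambda\ge1$. Chebyshev's inequality gives
\begin{equation}\label{eq:reveal}
\Pr\{|f^\star(x)-g_N(x)|>3\lambda/\sqrt M\}\le C/\lambda^2+2\Delta
\qquad(x\in\mathcal G).
\end{equation}

\paragraph{Step 2: the total mass.}
For a function $g$, write $[g]=(g(x_-),g(x_0),g(x_+))$. For every $y\in\RR^d$, the vector $[K(\cdot-y)]$ lies on the closed surface
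\[
\mathcal C=\{(z_-,z_0,z_+):\ z_-z_+=e^{-\ell^2}z_0^2\}.
\]
By Cauchy--Schwarz, $g_0(x_-)g_0(x_+)>e^{-\ell^2}g_0(x_0)^2$. The inequality is strict because, by (A2), the first coordinate is not $P_0$-almost surely constant. Hence $[g_N]$ is at distance at least a constant $c_1>0$ from $\mathcal C$.

Condition on $F'$, and let $\zeta$ and the label $\xi$ refer to the reduced urn, for which $\theta=\alpha+m$. Let $v$ be the trace of the covariance of $[K(\cdot-\xi)]$, and let $\beta$ be the distance from its mean to $[g_N]$. Then $v+\beta^2\ge c_1^2$. The variable $Y=|[f^\star]-[g_N]|^2$ therefore satisfies
\[
\E Y=\zeta v+\beta^2\ge\max(c_1^2\zeta,\beta^2).
\]
Given $V$, each coordinate of $[f^\star]-\E[f^\star]$ is a sum of independent centered terms bounded by $V_j$. Its fourth moment is thus at most $3(\sum_jV_j^2)^2$. By \eqref{eq:Vmom},
\[
\E Y^2\le C(\zeta^2+\beta^4)\le C(\E Y)^2 .
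\]
The Paley--Zygmund inequality gives $\Pr(Y\ge c_1^2\zeta/2)\ge c_2$ for a constant $c_2\in(0,1)$. Since $\zeta$ does not depend on $F'$, this also holds after averaging over $F'$.

Choose constants $\lambda$ and $\Delta$ for which the right side of \eqref{eq:reveal} is less than $c_2/3$. Then $\Pr(Y>27\lambda^2/M)<c_2$, and so $\zeta\le C/M$. Since $\zeta\ge1/(\alpha+m+1)$, we conclude that $m\ge cM$.

\paragraph{Step 3: the number of atoms.}
Let $g^\star=K*\nu^\star/m$. By Step 2, $\E\{f^\star(x)-g^\star(x)\}^2\le\zeta+(\alpha/m)^2\le C/M$. So $f^\star(x)$ is within $C/\sqrt M$ of $g^\star(x)$ with probability at least $1/2$. By \eqref{eq:reveal}, it is within $C/\sqrt M$ of $g_N(x)$ with probability above $2/3$. These events intersect, and hence
\begin{equation}\label{eq:close}
|g^\star(x)-g_0(x)|\le2M^{-1/4}\qquad(x\in\mathcal G).
\end{equation}

We finish with a low-rank argument in the manner of \citet{ma}, using real exponentials so that only values on $\mathcal G$ are needed. Put $z_i(y)=\exp\{\ell(y_i-x_{0,i})/r\}$, where $i=1,\dots,d$ indexes coordinates. For a probability measure $P$ and $\gamma,\gamma'\in\{0,\dots,r-1\}^d$, define
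\[
\mathbf G(P)_{\gamma\gamma'}=\int z(y)^{\gamma+\gamma'}K(x_0-y)\dd P(y)
=e^{|x-x_0|^2/2}(K*P)(x),
\qquad x=x_0+\frac\ell r(\gamma+\gamma').
\]
The matrix $\mathbf G(\nu^\star/m)$ has rank at most $n$. By \eqref{eq:close}, it is within $Cr^dM^{-1/4}$ of $\mathbf G(P_0)$ in operator norm.

The quadratic form of $\mathbf G(P_0)$ at a unit vector is at least $c\int_Ep\{z(y)\}^2\dd y$, where $p$ has degree at most $dr$ and $|p|_{\mathrm c}=1$. The map $z$ sends $Q$ injectively into a fixed cube, with Jacobian at least $cr^{-d}$. Apply \eqref{eq:remez} to the images of subsets of $E$ of measure at least $|E|/2$. This shows that $|p\{z(y)\}|\ge e^{-Cr\log r}$ on at least half of $E$. The smallest eigenvalue of $\mathbf G(P_0)$ is therefore at least $e^{-Cr\log r}$, with $C$ independent of $c_3$.

Choose $c_3$ so small that this lower bound exceeds $M^{-1/8}$. Then $\mathbf G(\nu^\star/m)$ is nonsingular for large $M$, and so $n\ge r^d$. Taking $c$ smaller than $\Delta$ and the constants in the two lower bounds completes the proof.\qed

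\end{document}
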